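# On robustness of sup–inf marginal functions with equality constraints: generic up to eight parameters, not with nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral global optimization method (IGOM) finds the infimum of a discontinuous function provided that the function is upper robust. We study this property for

$$\varphi(x)=\sup_{t\in T}\ \inf\{\psi(x,t,y)\mid y\in Y,\ h(x,t,y)=0,\ g(x,t,y)\le 0\}.$$

All variables range over compact convex bodies, the inequalities keep $y$ away from the boundary of $Y$, and there are at most $\dim Y$ equations. We construct a $C^2$-open set of problems, with three equations and nine parameters $(x,t)$, for which $\varphi$ is finite at exactly one point. Thus equality constraints can destroy robustness in a way that no small perturbation repairs. Conversely, $\varphi$ is robust for $C^r$-generic data, $1\le r\le\infty$, if there are at most eight parameters, if there is at most one equation, or if $r=1$. Hence nine parameters and two derivatives are the least for which persistent failure occurs. The case of exactly two equations, ten or more parameters and $r\ge2$ remains open.

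**Keywords:** robust set; robust function; marginal value function; equality constraint; semi-infinite optimization; genericity.

**Mathematics Subject Classification:** 90C31, 90C34, 49J53, 58K25.

## 1. Introduction

Robust sets and robust functions go back to Chew and Zheng [3], who needed a class of discontinuous functions that can be minimized by integration. Their method, the IGOM, computes an essential infimum, and upper robustness makes this value equal to the infimum. Hoffmann and Geletu [11] carried the theory over to marginal functions and to set-valued maps given by finite or semi-infinite systems of inequalities. They left equality constraints aside, expecting these to cause difficulties and to call for stronger regularity conditions.

A single degenerate example cannot decide this matter, since inequalities also produce non-robust marginal functions. The question is whether the difficulty survives perturbations of the data. We study it for

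$$
\begin{aligned}
B(x,t)&:=\{y\in Y\mid h(x,t,y)=0,\ g(x,t,y)\le0\},\\
\varphi(x)&:=\sup_{t\in T}\ \inf_{y\in B(x,t)}\psi(x,t,y),\\
M&:=\{x\in X\mid B(x,t)\neq\emptyset\ \text{ for all } t\in T\}.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is a decision, $t\in\mathbb R^k$ is a scenario, and the state $y\in\mathbb R^m$ satisfies $p\le m$ equations. This model underlies process design under uncertainty [10], adjustable worst-case optimization [1] and semi-infinite programming with existence constraints [5]. Under the standing assumptions of Section 2, we prove the following.

- For $n=1$, $k=8$ and $m=p=3$, there is a non-empty $C^2$-open set of data for which $M$ is a single point. On another such set, $\varphi$ is real-valued and $\inf\varphi<\operatorname{ess\,inf}\varphi$ (Theorem 4.4).
- For $1\le r\le\infty$, the function $\varphi$ and the set $M$ are $C^r$-generically robust if $n+k\le8$, if $p\le1$, or if $p=2$ and $n+k\le9$ (Theorem 5.5).
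- They are $C^1$-generically robust in all dimensions with $p\le m$ (Theorem 6.2).

The first result confirms the expectation of [11] in a strong form: no regularity condition that implies robustness of (1) can hold for a dense set of smooth data in all dimensions. The other two show that the example has the least possible number of parameters and order of differentiability.

Earlier genericity results point in the positive direction. For generalized semi-infinite programs with inequalities, the closure of the feasible set is generically a Lipschitz manifold with boundary [8, 9]. Generic well-posedness of sup–inf problems was studied in [13]. Very irregular value functions of smooth bilevel programs are constructed in [2], but from specially chosen data. The persistent failure of classical regularity conditions is treated in [12]; such a failure need not destroy robustness. Stability of quantified systems of equations under uniformly small perturbations is related to the mapping degree in [6]. The problem opposite to ours, removing a zero rather than keeping one, is discussed in [4, 17].

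Results taken from the literature carry a citation. A table in Section 8 collects our conclusions.

## 2. Preliminaries

We recall the notions of robust analysis that we need. Interiors and closures of subsets of $X$ are taken relative to $X$.

**Definition 2.1** (robust set, [3])**.** A set $D\subset X$ is *robust* iff $\operatorname{cl}D=\operatorname{cl}\operatorname{int}D$.

**Definition 2.2** (robust function, [3, 16])**.** A function $\varphi:X\to(-\infty,+\infty]$ is *upper robust* iff $[\varphi<c]$ is robust for every $c\in\mathbb R$. It is *robust* iff the preimage of every open set is robust.

**Standing assumptions.** The sets $X\subset\mathbb R^n$, $T\subset\mathbb R^k$ and $Y\subset\mathbb R^m$ are compact and convex with non-empty interiors, and $p\le m$. For $1\le r\le\infty$, the space $\mathcal D^r$ consists of the $C^r$ maps

$$(h,g,\psi):X\times T\times Y\to\mathbb R^p\times\mathbb R^l\times\mathbb R$$

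such that $\max_i g_i>0$ on $X\times T\times\partial Y$. With the $C^r$ topology it is a Baire space. A property is *generic* iff it holds outside a countable union of nowhere dense sets.

We put $\inf\emptyset=+\infty$, and "smooth" means $C^\infty$. For $\Omega\subset T\times Y$, we write $\Omega_t:=\{y\mid(t,y)\in\Omega\}$.

**Lemma 2.3.** *The function $\varphi$ in (1) is lower semi-continuous. If it is upper robust, then $\varphi$ and $M$ are robust and $\inf\varphi=\operatorname{ess\,inf}\varphi$.*

**Proof.** We have $\varphi(x)\le c$ iff for every $t$ there is $y\in B(x,t)$ with $\psi(x,t,y)\le c$. This condition is closed because $Y$ is compact.

Let $\varphi$ be upper robust. The set $[c'<\varphi<c]$ is the intersection of an open and a robust set, so it is robust. Open sets and unions of robust sets are robust, hence $\varphi$ is robust. Moreover, $M=[\varphi<c]$ for $c>\max\psi$. Finally, each non-empty set $[\varphi<c]$ has interior points and thus positive measure. ■

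## 3. Stable solvability and robustness

We first reduce generic robustness to an approximation problem for the equations alone.

**Definition 3.1** (stable solvability)**.** A map $f\in C^1(Y,\mathbb R^p)$ is *stably solvable in* $V\subset Y$ iff there is a compact set $C\subset V$ in which every map sufficiently $C^1$-close to $f$ has a zero.

**Remark 3.2.** A *regular* zero, that is, one at which $Df$ is onto, gives stable solvability in each of its neighborhoods if it lies in $\operatorname{int}Y$.

Stable solvability is also preserved when $f$ is modified on a compact set $S$ containing no zero of $f$. Indeed, for small $e$ the zeros of $f+e$ lie outside $S$, so the modification does not affect them.

**Definition 3.3** (stabilizable map)**.** A smooth map $f:T\times Y\to\mathbb R^p$ is *$r$-stabilizable* iff the following holds. Let $Z\subset T\times\operatorname{int}Y$ be a compact set of zeros of $f$ that projects onto $T$, and let $\Omega\supset Z$ be open. Then there are smooth maps $\tilde f$, arbitrarily $C^r$-close to $f$, such that $\tilde f(t,\cdot)$ is stably solvable in $\Omega_t$ for every $t\in T$.

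**Proposition 3.4.** *Suppose that, for a $C^r$-dense set of smooth maps $h$, the map $h(x,\cdot,\cdot)$ is $r$-stabilizable for every $x\in X$. Then $\varphi$ is upper robust for generic data in $\mathcal D^r$.*

**Proof.** Fix rational numbers $c'<c$, an open set $O\subset X$ and a compact set $K\subset O$. Let $\mathcal A$ be the set of data for which $\varphi(x)\le c'$ for some $x\in K$. It is closed, by compactness of $K$ and $Y$. Let $\mathcal S$ be the interior of the set of data for which $O\cap\operatorname{int}[\varphi<c]\ne\emptyset$.

We claim that the closed set $\mathcal A\setminus\mathcal S$ has empty interior. Otherwise its interior contains a datum with $h$ as in the hypothesis. Choose $x^0\in K$ with $\varphi(x^0)\le c'$. Evaluating all functions at $x^0$, put $f=h(x^0,\cdot,\cdot)$ and

$$Z=\{(t,y)\mid f=0,\ g\le0,\ \psi\le c'\},\qquad \Omega=\{(t,y)\mid g<\varepsilon,\ \psi<c\}.$$

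Take $\tilde f$ from Definition 3.3 and consider the datum $(h+\tilde f-f,\ g-\varepsilon,\ \psi)$. By stable solvability and compactness of $T$, we have $\varphi(x)<c$ for all $x$ near $x^0$ and all data near this one. So it belongs to $\mathcal S$. It can be taken arbitrarily close to the original datum, a contradiction.

Choose countably many pairs $(K,O)$ such that every point of $X$ lies in sets $K$ whose partners $O$ are arbitrarily small. Discard all the corresponding sets $\mathcal A\setminus\mathcal S$. For the remaining data and rational $c$, every point of $[\varphi<c]$ is a limit of interior points of that set. Taking unions gives the same for real $c$. ■

**Remark 3.5.** If $T$ is a point, every smooth map is stabilizable. At a zero $y^0$, add $E(y-y^0)$ with a small matrix $E$ that makes the derivative onto. Treating $(x,t)$ as the decision, we see that the inner function $(x,t)\mapsto\inf_{B(x,t)}\psi$ is generically robust in all dimensions with $p\le m$. The failure below is therefore caused by the combination of equations with the supremum over $t$.

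## 4. Non-robustness of a system with three equations

### 4.1. A quadratic system and its perturbations

In this section $y\in\mathbb R^3$ and indices are taken modulo $3$. Let $H=\{\lambda\in\mathbb R^3\mid\lambda_1+\lambda_2+\lambda_3=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. We identify $H\times\mathbb R$ with $\mathbb R^3$ and put

$$Q(y):=\big(\Pi(y_1^2,y_2^2,y_3^2),\ q(y)\big),\qquad q(y):=y_1y_2+y_2y_3+y_3y_1 .$$

The first component of $Q$ vanishes on the four lines spanned by the vectors $\ell\in\{\pm1\}^3$. Its derivative is onto at their non-zero points. We have $q(\ell)=3$ for $\ell=\pm(1,1,1)$ and $q(\ell)=-1$ for the other six vectors.

For $\theta=(a,b,c,d)\in\mathbb R^3\times H\times\mathbb R^3\times\mathbb R\cong\mathbb R^9$, define

$$P_\theta(y):=(\Pi L_ay+b,\ c\cdot y+d),\qquad (L_ay)_j:=a_{j-1}y_{j-1}-a_{j+1}y_{j+1}.$$

For each $j$, the vectors $\Pi e_j$ and $e_{j+1}-e_{j-1}$ form a basis of $H$. Hence every affine map $\mathbb R^3\to H\times\mathbb R$ has a unique representation

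$$y\mapsto DQ(v)y+P_\theta(y),\qquad v\in\mathbb R^3,\ \theta\in\mathbb R^9. \tag{2}$$

The decisive quantity is $a_1+a_2+a_3$. We shall see that there are unsolvable perturbations of $Q$ for both signs of this sum, but none on which it vanishes.

### 4.2. Perturbations without solutions

Put $\theta(\alpha):=((\alpha,\alpha,\alpha),0,0,\alpha^2)$. This family is modelled on the left- and right-handed Hopf vector fields in stereographic coordinates.

**Lemma 4.1.** *There is $c_0>0$ such that*

$$|Q(y)+P_{\theta(\alpha)}(y)|\ge c_0(|y|^2+\alpha^2)\qquad\text{for all } y\in\mathbb R^3,\ \alpha\in\mathbb R .$$

**Proof.** The map is homogeneous of degree two in $(y,\alpha)$, and $Q$ vanishes only at $0$. So it suffices to exclude zeros for $\alpha=1$.

If the first component vanishes, the three numbers $y_j^2+y_{j-1}-y_{j+1}$ are equal. With $s_j=y_j+y_{j+1}$, this gives

$$(y_j-y_{j+1})(s_j+1)=2(y_j-y_{j-1}),\qquad (y_j-y_{j+1})(s_j-1)=2(y_{j+1}-y_{j-1}).$$

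If two coordinates of $y$ agree, then all three do, and $q(y)\ge0$. Otherwise, multiplication over $j$ yields $\prod(s_j+1)=-8$ and $\prod(s_j-1)=8$. Subtracting, we obtain

$$-9=s_1s_2+s_2s_3+s_3s_1=|y|^2+3q(y),$$

so that $q(y)\le-3$. In both cases $q(y)+1\neq0$. ■

**Lemma 4.2.** *Let $G_\nu$ be $C^2$ maps without zeros, defined on closed balls about $0$ whose radii tend to infinity. Suppose that $G_\nu\to Q+P_\theta$ in $C^2$ on compact sets. If $a_1+a_2+a_3=0$, then $\theta=0$.*

**Proof.** Write $G_\nu=(F_\nu,E_\nu)$ and $Q+P_\theta=(F,E)$ according to the splitting $H\times\mathbb R$. By Sard's theorem, after adding small constants, we may assume that $0$ is a regular value of each $F_\nu$.

*Step 1: a connecting arc.* Fix a large $R$. For large $\nu$, the curve $F_\nu^{-1}(0)$ meets the sphere $|y|=R$ transversally in exactly eight points, whose directions are close to those of the vectors $\ell$. The function $E_\nu$ is positive at the two points belonging to $\pm(1,1,1)$ and negative at the other six.

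Inside the sphere, the curve is a compact one-dimensional manifold with these eight boundary points, and $E_\nu$ does not vanish on it. Hence it contains an arc $\gamma_\nu$ joining the two positive points. We take $R$ so large that all coordinates exceed $2|a|+1$ at one end of $\gamma_\nu$ and are below $-2|a|-1$ at the other.

*Step 2: lines that the arc avoids.* Let $\lambda\in H$ have $\lambda_j=-1$ and its other two entries positive. The function

$$\lambda\cdot F(y)=\sum_i\big(\lambda_iy_i^2+a_i(\lambda_{i+1}-\lambda_{i-1})y_i\big)+\lambda\cdot b$$

has a non-degenerate critical point $z(\lambda)$, with $|z_j(\lambda)|\le|a|/2$. For large $\nu$, the function $\lambda\cdot F_\nu$ has a critical point $z^\nu(\lambda)$, which is continuous in $\lambda$ and tends to $z(\lambda)$. On a fixed ball containing these points and $\gamma_\nu$, it is strictly concave in $y_j$ and strictly convex in the pair of remaining variables. All this holds uniformly for $\lambda$ in a compact set of such vectors.

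The arc $\gamma_\nu$ crosses the plane $y_j=z_j^\nu(\lambda)$. The crossing point is a regular zero of $F_\nu$, so it differs from $z^\nu(\lambda)$. Convexity on this plane gives

$$\lambda\cdot F_\nu(z^\nu(\lambda))<0. \tag{3}$$

Concavity in $y_j$ then shows that

$$\gamma_\nu\cap\big(z^\nu(\lambda)+\mathbb Re_j\big)=\emptyset. \tag{4}$$

*Step 3: $a=0$.* Otherwise two entries of $a$ have opposite signs. After a cyclic permutation, and the substitution $y\mapsto-y$ if necessary, we have $a_1>0>a_3$. For $\lambda=(s,-1,1-s)$ with $0<s<1$,

$$z_1(\lambda)=\frac{a_1(2-s)}{2s},\qquad z_3(\lambda)=\frac{|a_3|(1+s)}{2(1-s)} .$$

This is a branch of a hyperbola in the positive quadrant of the $(y_1,y_3)$-plane. Its asymptotes are parallel to the axes, and it passes through $\frac32(a_1,|a_3|)$. It separates the projections of the two ends of $\gamma_\nu$, and stays a fixed distance from both.

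Choose $\eta>0$ so that the parts with $s\le\eta$ and $s\ge1-\eta$ lie outside the disc of radius $2R$. Close the part with $\eta\le s\le1-\eta$ by a path in the positive quadrant outside that disc. The resulting loop has winding number $\pm1$ about one projected end of $\gamma_\nu$, and $0$ about the other.

For large $\nu$, the same holds with $z^\nu$ in place of $z$. The projection of $\gamma_\nu$ stays in the disc of radius $R$, so it must contain one of the points $(z^\nu_1(\lambda),z^\nu_3(\lambda))$. This contradicts (4).

*Step 4: $b$, $c$ and $d$ vanish.* Since $a=0$, we have $z(\lambda)=0$, and (3) gives $\lambda\cdot b\le0$. Apply this to the three permutations of $(\frac12,\frac12,-1)$. They span $H$ and sum to zero, so $b=0$.

Now $F^{-1}(0)$ consists of the four lines $\mathbb R\ell$. By the implicit function theorem, each compact segment of such a line that avoids $0$ is a uniform limit of arcs in $F_\nu^{-1}(0)$. So $E$ cannot take both signs on the segment. Consequently,

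$$E(s\ell)=q(\ell)s^2+(c\cdot\ell)s+d$$

is non-negative for all $s$ if $\ell=\pm(1,1,1)$, and non-positive for all $s$ otherwise. This forces $d=0$ and then $c\cdot\ell=0$ for every $\ell$. Thus $c=0$. ■

**Proposition 4.3** (solvability near a hyperplane)**.** *There is $\delta>0$ with the following property. Let $f=Q+P_\theta+\mathcal R$ be of class $C^2$ on the ball $|y|\le\frac12$, where $\mathcal R(0)=0$ and $D\mathcal R(0)=0$. If*

$$\sup\|D^2\mathcal R\|\le\delta,\qquad|\theta|\le\delta,\qquad|a_1+a_2+a_3|\le\delta|\theta|,$$

*then $f$ has a zero.*

**Proof.** Otherwise there are maps $f_\nu$ without zeros that satisfy the hypotheses with $\delta=1/\nu$. Their parameters $\theta_\nu$ are non-zero. Put

$$\rho_\nu=|a_\nu|+|c_\nu|+(|b_\nu|+|d_\nu|)^{1/2}.$$

Then $\rho_\nu\to0$, and $|\theta_\nu|\le\rho_\nu$ for large $\nu$. The maps $G_\nu(y)=\rho_\nu^{-2}f_\nu(\rho_\nu y)$ have the parameters

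$$(a_\nu/\rho_\nu,\ b_\nu/\rho_\nu^2,\ c_\nu/\rho_\nu,\ d_\nu/\rho_\nu^2).$$

A subsequence of these converges to some $\theta\ne0$ with $a_1+a_2+a_3=0$. The remainders of $G_\nu$ tend to zero in $C^2$ on compact sets. This contradicts Lemma 4.2. ■

### 4.3. Persistent non-robustness

**Theorem 4.4** (persistent non-robustness)**.** *There are an interval $X$ and closed balls $T\subset\mathbb R^8$, $Y\subset\mathbb R^3$ such that the following hold for $p=3$ and $l=1$.*

1. *Some polynomial datum has a neighborhood in $\mathcal D^2$ on which $M$ consists of exactly one point.*
2. *Some smooth datum has a neighborhood in $\mathcal D^2$ on which $\varphi$ is real-valued and, for a point $x^*$ depending on the datum,*
$$\varphi(x^*)<\tfrac12,\qquad \varphi(x)>\tfrac34\quad\text{for all }x\ne x^*.$$

*In both cases $\varphi$ is not upper robust and $\inf\varphi<\operatorname{ess\,inf}\varphi$. In particular, upper robustness is not dense in $\mathcal D^r$ for any $2\le r\le\infty$.*

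**Proof.** Let $X=[-\tau,\tau]$, and let $T$ be the ball of radius $\tau$ about $0$ in the hyperplane $a_1+a_2+a_3=0$ of $\mathbb R^9$. Put

$$\iota(x,t):=((x,x,x),0,0,0)+t,\qquad h^0(x,t,y):=Q(y)+P_{\iota(x,t)}(y).$$

Choose $\tau<\frac18$ so that $|\iota|\le\delta/2$ on $X\times T$, with $\delta$ from Proposition 4.3. Let $Y$ be the ball $|y|\le4$, and put $g^0=|y|^2-9$ and $\psi^0=|y|^2$.

Let $Y_0$ be either $Y$ or the closed unit ball. Suppose that $h$ is $\varepsilon$-close to $h^0$ in $C^2(X\times T\times Y_0)$. We claim that for small $\varepsilon$ there is $x^*\in X$ such that:

(a) for every $t$, the map $h(x^*,t,\cdot)$ has a zero with $|y|\le\frac12+O(\varepsilon)$;

(b) for every $x\ne x^*$, there is $t$ such that $h(x,t,\cdot)$ has no zero in $Y_0$.

*Normalization.* For a linear map $A$, denote by $v(A)$ the vector $v$ in its representation (2). Then $v(D_yh^0(x,t,y))=y$. By the contraction principle, the equation $v(D_yh(x,t,y))=0$ has a solution $y^0(x,t)$ whose supremum norm and Lipschitz constant are $O(\varepsilon)$. Taylor expansion gives

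$$h(x,t,y^0(x,t)+y)=Q(y)+P_{\Theta(x,t)}(y)+\mathcal R_{x,t}(y). \tag{5}$$

Here $\mathcal R_{x,t}$ and its derivative vanish at $0$, and $\|D^2\mathcal R_{x,t}\|=O(\varepsilon)$. The parameter $\Theta$ is read off linearly from $h$ and $D_yh$ at $y^0(x,t)$. Hence $\Theta-\iota$ also has supremum norm and Lipschitz constant $O(\varepsilon)$. It follows that $\Theta$ is injective and has exactly one zero $(x^*,t^*)$.

*Proof of (a).* We have

$$\Theta(x^*,t)=t-t^*+O(\varepsilon|t-t^*|).$$

Since $t-t^*$ lies in the hyperplane, the parameter $\theta=\Theta(x^*,t)$ satisfies $|a_1+a_2+a_3|=O(\varepsilon|\theta|)$. Thus Proposition 4.3 applies to (5).

*Proof of (b).* Write $\Theta(x,t)=\iota(x+\xi(x,t),\,t+\eta(x,t))$, where $\xi$ and $\eta$ are $O(\varepsilon)$. Let $e_d$ be the unit vector of the coordinate $d$. For fixed $x$, the map

$$t\mapsto(x+\xi(x,t))^2e_d-\eta(x,t)$$

sends $T$ into itself, so it has a fixed point $t$. At this point $\Theta(x,t)=\theta(\alpha)$, where $\alpha=x+\xi(x,t)$. If $x\ne x^*$, then $\alpha\ne0$. By (5) and Lemma 4.1,

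$$|h(x,t,y^0+y)|\ge c_0(|y|^2+\alpha^2)-O(\varepsilon)|y|^2>0$$

whenever $y^0+y\in Y_0$. This proves the claim.

Statement 1 follows with $Y_0=Y$ and the datum $(h^0,g^0,\psi^0)$.

For statement 2, modify $h^0$ smoothly outside the unit ball so that it equals $y-(2,0,0)$ near $y=(2,0,0)$. This regular zero makes $B(x,t)$ non-empty for all $(x,t)$ and all nearby data, so $\varphi$ is real-valued. The claim, with $Y_0$ the unit ball, gives $\varphi(x^*)\le\frac14+O(\varepsilon)$ and $\varphi(x)\ge1-\varepsilon$ for $x\neq x^*$. ■

**Remark 4.5.** The system has as many equations as unknowns $y$, so a count of dimensions suggests no equation on $x$. Nevertheless, solvability for all $t$ imposes the equation $x=x^*$. Perturbing the data only moves its solution.

## 5. Robustness with few parameters or few equations

We now show that nine parameters are necessary. The *corank* of a zero of $f(t,\cdot)$ is $p-\operatorname{rank}D_yf$. Its *reduced Hessian* is $D_y^2f$, restricted to the kernel of $D_yf$ and projected to the cokernel.

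We use the following consequence of the fact that germs which are not of finite singularity type have infinite codimension.

**Theorem 5.1** (Tougeron; see [7, Chapter III, §7] and [18, §5])**.** *Let $m\ge p\ge1$ and $s\in\mathbb N$. There are $N$ and a closed algebraic set $\mathfrak B$, of codimension greater than $s$ in the space of $N$-jets of maps $\mathbb R^m\to\mathbb R^p$, with the following property. If a smooth map vanishes at $y^0$ and its $N$-jet at $y^0$ is not in $\mathfrak B$, then all its zeros in some punctured neighborhood of $y^0$ are regular.*

We fix $N$ and $\mathfrak B$ for $s=n+k+m$. In this section, closeness of smooth maps refers to the $C^\infty$ topology.

### 5.1. Patching local perturbations

A perturbation that secures a zero for one value of $t$ may destroy the only zero for a neighboring value. The next definition excludes this.

**Definition 5.2** (admissible box)**.** Let $U$ be the intersection of $T$ with an open ball, and let $V\subset\operatorname{int}Y$ be compact. The box $U\times V$ is *admissible* for $f$ iff the following holds for every smooth $f'$ sufficiently close to $f$ on $\operatorname{cl}U\times V$. There are smooth maps $f''$, arbitrarily close to $f'$ and equal to $f'$ outside $U\times V$, such that for all $t\in U$,

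$$f'(t,\cdot)\text{ has a zero in }V\ \Longrightarrow\ f''(t,\cdot)\text{ is stably solvable in }\operatorname{int}V .$$

**Lemma 5.3.** *Let $O\subset T$ and $\Omega\subset O\times\operatorname{int}Y$ be relatively open. Let $Z\subset\Omega$ be a set of zeros of a smooth map $f$, closed in $O\times Y$. Suppose that each point of $Z$ is interior to arbitrarily small admissible boxes.*

*Then there are smooth maps $\tilde f$, arbitrarily close to $f$ and equal to $f$ outside $\Omega$, with the following property. If $Z_t\neq\emptyset$, or if $f(t,\cdot)$ is stably solvable in $\Omega_t$, then $\tilde f(t,\cdot)$ is stably solvable in $\Omega_t$.*

**Proof.** Using a compact exhaustion of $O$, cover $Z$ by at most countably many admissible boxes $U_i\times V_i$ with closures in $\Omega$, such that the family $(\operatorname{cl}U_i)$ is locally finite in $O$.

Apply the perturbations of Definition 5.2 successively. Each affects only finitely many of the closed boxes. We may therefore choose them so small that all closeness requirements are met and their sum converges in $C^\infty$ to an arbitrarily small map.

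Fix $t$. Only finitely many steps act at $t$, and each preserves stable solvability in $\Omega_t$. This follows from Definition 5.2 if the current map has a zero in $V_i$, and from Remark 3.2 if it has none. If $(t,y)\in Z$, then $y$ remains a zero until the first step whose box contains $(t,y)$. That step produces stable solvability. ■

### 5.2. Zeros of corank at most two

**Lemma 5.4.** *Let $(t^0,y^0)\in T\times\operatorname{int}Y$ be a zero of a smooth map $f$, at which the $N$-jet with respect to $y$ is not in $\mathfrak B$. Suppose that its corank is at most one, or that its corank is two and its reduced Hessian is non-zero. Then it is interior to arbitrarily small admissible boxes.*

**Proof.** Suppose first that every neighborhood of $y^0$ contains a regular zero of $f(t^0,\cdot)$. Then we take any small $V$, a sufficiently small $U$, and $f''=f'$.

Otherwise $y^0$ is an isolated zero, by Theorem 5.1, and has corank $\kappa\in\{1,2\}$. Since $\mathfrak B$ is closed, the jets of all nearby maps avoid $\mathfrak B$ on a small box.

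*Reduction.* Choose linear coordinates $y=(v,z)$, with $v\in\mathbb R^{p-\kappa}$, and linear coordinates in $\mathbb R^p$, such that $D_yf(t^0,y^0)(v,z)=(v,0)$. On a small product box $U\times V$, solve the first $p-\kappa$ equations for $v$. This is possible for every nearby $f'$, and leaves $\kappa$ equations

$$F(t,z)=0,\qquad z\in\mathbb R^{m-p+\kappa}.$$

After shrinking $U$ and the neighborhood of $f$, all zeros lie in a prescribed small neighborhood of $y^0$ inside $\operatorname{int}V$.

Fix $f'$ and a smooth function $\omega(t)\ge0$ that is positive exactly on $U$. We shall change $F$ by terms of size $O(\varepsilon)$ that vanish for $t\notin U$. They are added to the last $\kappa$ components of $f'$ with a cut-off that equals $1$ near the zeros and vanishes near $\partial V$. For small $\varepsilon$, the cut-off affects neither the zeros nor stable solvability, and we suppress it. It suffices to obtain zeros of the reduced system that survive all uniformly small perturbations.

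*Case $\kappa=1$.* Choose a point $z^1$ in the box at which $F(t,z^1)\neq0$ for all $t\in\operatorname{cl}U$, say $F(t,z^1)>0$. Replace $F$ by $F-\varepsilon\omega(t)$. If $t\in U$ and $F(t,\cdot)$ had a zero, the new function takes both signs. The intermediate value theorem gives stable solvability. This proves the lemma for corank at most one.

*Case $\kappa=2$.* After linear changes we have $z=(\xi,w)$, with $\xi\in\mathbb R$ and $\partial_\xi^2F_1>0$. The variable $w$ ranges over a ball of dimension $m-p+1\ge1$.

The Morse lemma with parameters gives a new coordinate $\xi$ in which $F_1=\xi^2-u(t,w)$. We choose $U$ and the $w$-ball small compared with the original $\xi$-interval. Then, for all nearby $f'$, the new coordinate covers an interval $[-\eta,\eta]$ and $|u|<\eta^2/4$.

By Whitney's theorem [19], a smooth even function of $\xi$ is a smooth function of $\xi^2$, also in the presence of parameters. Apply this to the even part of $F_2$ and to its odd part divided by $\xi$. Modulo a smooth multiple of $F_1$, we obtain $F_2=\alpha(t,w)\xi+\beta(t,w)$. The system thus asks for a real root of the complex polynomial

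$$W_{t,w}(\xi)=\xi^2-u+i(\alpha\xi+\beta).$$

If $W_{t,w}$ has no real root, let $\nu(t,w)$ be its number of roots in the upper half-plane. Since $\operatorname{Re}W_{t,w}>0$ for real $|\xi|\ge\eta$, this number is determined by the winding of $W_{t,w}$ along $[-\eta,\eta]$. By homotopy invariance:

$(*)$ if $\nu(t,\cdot)$ takes two different values, then the system is stably solvable at $t$.

The same applies to the modified polynomials below. Choose $w^1$ such that $W_{t,w^1}$ has no real root for any $t\in\operatorname{cl}U$. The number $\nu_0=\nu(t,w^1)$ is independent of $t$ and is unchanged by small modifications.

*Suppose that $\nu_0=0$.* Replace $W_{t,w}(\xi)$ by $W_{t,w}(\xi-i\varepsilon\omega(t))$. Let $t\in U$, and suppose that $W_{t,w}$ had a real root. That root now lies in the open upper half-plane.

If the new system has a regular zero at $t$, we are done. Otherwise it has finitely many zeros, by Theorem 5.1. Then some $w'$ near $w$ gives no real root and has $\nu(t,w')\ge1$, so $(*)$ applies. The case $\nu_0=2$ is symmetric.

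*Suppose that $\nu_0=1$.* Replace $u$ by $u+\varepsilon\omega(t)$. Let $t\in U$, and let $\xi_0$ be a real root of the original $W_{t,w}$. Then $u=\xi_0^2$ and $\beta=-\alpha\xi_0$.

If $\alpha\ne0$, the imaginary part of the new polynomial changes sign only at $\xi_0$, where the real part is negative. Its argument therefore changes by $\pm2\pi$ along the real axis. Hence $\nu(t,w)\in\{0,2\}$, and $(*)$ applies.

If $\alpha=0$, then $\beta=0$, and the new system has a zero in the set

$$Z'=\{(t,\xi,w)\mid t\in U,\ \alpha=\beta=0,\ u\ge0,\ \xi=\sqrt{u+\varepsilon\omega(t)}\}.$$

In the original coordinates, $Z'$ is closed in $U\times Y$ and contained in $U\times\operatorname{int}V$. Its points have corank at most one, because $\xi\ne0$. By the part already proved, they lie in arbitrarily small admissible boxes. Lemma 5.3, with $O=U$ and $\Omega=U\times\operatorname{int}V$, now gives the required map $f''$. ■

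### 5.3. Generic robustness

**Theorem 5.5** (generic robustness)**.** *Let $1\le r\le\infty$ and $p\le m$. Assume one of the following:*

1. *$n+k\le8$;*
2. *$p\le1$;*
3. *$p=2$ and $n+k\le9$.*

*Then, for generic data in $\mathcal D^r$, the function $\varphi$ and the set $M$ are robust and $\inf\varphi=\operatorname{ess\,inf}\varphi$.*

**Proof.** For $p=0$ the hypothesis of Proposition 3.4 is trivial, so let $p\ge1$. In the space of jets with respect to $y$, the zeros of corank at least three, if there are any, have codimension

$$p+3(m-p+3)\ge m+9 .$$

With $m'=m-p+2\ge2$, the zeros of corank two with vanishing reduced Hessian have codimension

$$p+2m'+m'(m'+1)\ge m+10 .$$

Under each of our assumptions, these two sets and $\mathfrak B$ are either empty or of codimension greater than $n+k+m$. By Sard's theorem, the jets of a smooth map $h$ avoid all three after the addition of an arbitrarily small polynomial in $y$.

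For such $h$, Lemma 5.4 applies at every zero of $h(x,\cdot,\cdot)$ in $T\times\operatorname{int}Y$, for every $x$. By Lemma 5.3 with $O=T$, these maps are $r$-stabilizable. Proposition 3.4 and Lemma 2.3 complete the proof. ■

**Remark 5.6.** Nine is the least number of parameters for which a generic family can have a zero of corank three, such as the zero of $Q$. The same singularities mark the end of Mather's nice dimensions for maps between spaces of equal dimension [14].

## 6. Robustness for continuously differentiable data

Section 4 relies on convexity, which $C^2$-small perturbations preserve. Perturbations that are only $C^1$-small can oscillate rapidly, as in the corrugations of Nash [15]. This removes the obstruction in all dimensions.

**Lemma 6.1.** *Let $p\le m$ and $C,\varepsilon>0$. There are $R,\gamma>0$ and a smooth periodic map $\sigma:\mathbb R^m\to\mathbb R^p$ with $\|D\sigma\|\le\varepsilon$ such that the following holds. For every $p\times m$ matrix $A$ with $\|A\|\le C$ and every $w\in\mathbb R^m$, each map that is $\gamma$-close in $C^1$ to*

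$$z\mapsto A(z-w)+\sigma(z) \tag{6}$$

*on the ball $|z-w|\le R$ has a zero in that ball.*

**Proof.** By compactness and periodicity, it suffices to find one $\sigma$ for which $R$ and $\gamma$ exist for each pair $(A,w)$ separately. If $\ker A=0$, then $A$ is invertible, and Brouwer's theorem gives this for any bounded $\sigma$. We arrange that (6) has a regular zero whenever $\ker A\ne0$.

*Local patterns.* Fix a cut-off $\chi$, supported in $(-1,2)^m$ and equal to $1$ near $[0,1]^m$. Given $A$ and $w\in[0,1]^m$, choose a matrix $E$ such that $A+E$ is onto and the map $s(z)=\chi(z)E(z-w)$ satisfies $\|Ds\|\le3^{-m}\varepsilon$. For all $(A',w')$ near $(A,w)$, the map $A'(z-w')+s(z)$ has a regular zero in $(-1,2)^m$. We then say that $s$ *serves* $(A',w')$.

By compactness, there are a finite set $S$ of such maps and $\gamma_0>0$ with the following property. For each $(A,w)$ with $\|A\|\le C$ and $w\in[0,1]^m$, one element of $S$ serves all pairs within distance $\gamma_0$ of $(A,w)$. Adjoin the zero map to $S$.

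*A random arrangement.* Let $\Lambda$ be a large integer. Choose $s_\mu\in S$ independently and uniformly for $\mu\in(\mathbb Z/8\Lambda\mathbb Z)^m$, and put

$$\sigma(z)=\sum_{\mu\in\mathbb Z^m}s_\mu(z-\mu).$$

At most $3^m$ supports overlap at any point, so $\|D\sigma\|\le\varepsilon$.

Consider triples $(A,v,w)$ with $\|A\|\le C$, $Av=0$, $\|v\|_\infty=1$ and $w\in[0,8\Lambda]^m$. For $j=1,\dots,\Lambda$, let $\mu_j$ be the componentwise integer part of $w+8jv$. The blocks $\mu_j+\{-2,\dots,2\}^m$ are pairwise disjoint modulo $8\Lambda$.

Call $j$ *successful* if $s_{\mu_j}$ serves all pairs within $\gamma_0$ of $(A,\,w+8jv-\mu_j)$ and all other patterns in its block are zero. These events are independent, and each has probability at least $\pi_0=|S|^{-5^m}$. So the probability that no $j$ is successful is at most $(1-\pi_0)^\Lambda$.

The set of triples has a $\gamma_0/(10\Lambda)$-net whose cardinality is bounded by a polynomial in $\Lambda$. For large $\Lambda$, some choice of $\sigma$ therefore has a successful index for every triple of the net.

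Let $(A',v',w')$ be any triple, and let $j$ be successful for a neighboring triple of the net. Then $s_{\mu_j}$ serves $(A',\,w'+8jv'-\mu_j)$. Since $A'(z-w')=A'(z-w'-8jv')$, the map (6) for $(A',w')$ has a regular zero. ■

**Theorem 6.2** (generic robustness in $C^1$)**.** *Let $n$ and $k$ be arbitrary and $p\le m$. For generic data in $\mathcal D^1$, the function $\varphi$ and the set $M$ are robust and $\inf\varphi=\operatorname{ess\,inf}\varphi$.*

**Proof.** We show that every smooth $f$ is $1$-stabilizable. Let $Z$ and $\Omega$ be as in Definition 3.3. Take $\sigma$ from Lemma 6.1, with $C>\max\|D_yf\|$, and put

$$\tilde f(t,y)=f(t,y)+\delta\sigma(y/\delta).$$

Its $C^1$-distance from $f$ is at most $\varepsilon+O(\delta)$.

For $(t,y^0)\in Z$, set $A=D_yf(t,y^0)$ and $w=y^0/\delta$. On the ball $|z-w|\le R$, the map $z\mapsto\delta^{-1}\tilde f(t,\delta z)$ differs from (6) by $O(\delta)$ in $C^1$, uniformly over $Z$. For small $\delta$, the map $\tilde f(t,\cdot)$ is therefore stably solvable in the ball $|y-y^0|\le\delta R$, which lies in $\Omega_t$. Now apply Proposition 3.4 and Lemma 2.3. ■

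## 7. Conclusion

For the sup–inf problem (1), equality constraints are an obstacle to robustness that perturbation cannot always remove. With three equations and nine parameters, the optimal decision can be an isolated exceptional point throughout a $C^2$-open set of problems. The IGOM then returns a wrong value, and sampling $x$ from a density misses the optimum with probability one.

In the cases of Theorems 5.5 and 6.2, the infimum and the essential infimum agree for generic data, without any constraint qualification. The function $\varphi$ is then also approximatable, by [16, Theorem 3.1].

We have not decided whether two equations can cause persistent non-robustness. By our results, such an example would need at least ten parameters and $r\ge2$. Nor have we determined all dimensions $(n,k,m,p)$ in which persistent failure occurs.

## 8. Summary of results

The standing assumptions of Section 2, including $p\le m$, apply throughout.

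| Topology | Equations | Parameters | Robustness of $\varphi$ and $M$ | Reference |
|---|---|---|---|---|
| $C^1$ | any | any | generic | Theorem 6.2 |
| $C^r$, $r\ge1$ | any | $n+k\le8$ | generic | Theorem 5.5 |
| $C^r$, $r\ge1$ | $p\le1$ | any | generic | Theorem 5.5 |
| $C^r$, $r\ge1$ | $p=2$ | $n+k\le9$ | generic | Theorem 5.5 |
| $C^r$, $r\ge1$ | any | $k=0$ | generic | Remark 3.5 |
| $C^r$, $r\ge2$ | $p=m=3$ | $n=1$, $k=8$ | fails on a non-empty open set | Theorem 4.4 |
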